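\documentclass[a4paper,11pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vp}{\varepsilon}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The Jordan block criterion for global stabilisation by saturated linear feedback with fading memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

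\begin{abstract}
Let $\dot x=Ax+B\sigma(u)$ be a stabilizable linear system with monotone input saturation and no exponentially unstable mode. Chitour conjectured that a static linear feedback can stabilize it globally exactly when the Jordan blocks of $A$ on the imaginary axis have size at most two. We study this criterion for linear time-invariant feedbacks with fading memory, that is, convolutions of the state with a finite measure. When the blocks have size at most two, we construct a globally stabilizing feedback of this kind, in any dimension, for any number of inputs and with no arithmetic condition on the frequencies. For a single input and an odd saturation which is concave on $\R_+$, we prove the converse: a block of size at least three defeats every such feedback. The stabilizing feedback is in general infinite dimensional, and we do not claim that a static one suffices.
\end{abstract}

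\tableofcontents

\section{Introduction}\label{se:intro}
This paper asks which linear systems with saturating actuators can be globally stabilized by a linear controller. The systems have the form
\beq\label{eq:sys}
(\Sigma)\quad \dot x=Ax+B\sigma(u),\qquad x\in\R^n,\ u\in\R^m,
\eeq
where $A,B$ are real matrices and $\sigma(u)=(\sigma_i(u_i))_{1\le i\le m}$. Each $\sigma_i$ is a saturation function, such as $\tanh$ or $s\mapsto s/\max(1,|s|)$.

For nonlinear feedbacks the answer is classical. The origin can be made globally asymptotically stable (GAS) exactly when $(A,B)$ is stabilizable and no eigenvalue of $A$ has positive real part. Explicit laws were given by Teel \cite{Teel} for chains of integrators and by Sussmann, Sontag and Yang \cite{SSY} in general.

Much less is known for linear feedbacks. A static linear gain suffices if $A$ is neutrally stable, see \cite{LCS}. It still suffices if double integrators are added to neutrally stable dynamics \cite{TB,YSS}. On the negative side, no static linear gain stabilizes a single-input chain of three or more integrators, by Fuller \cite{Fuller} and Sussmann and Yang \cite{SY}. In all these results the nontrivial Jordan blocks on the imaginary axis sit at the eigenvalue zero. The four dimensional system with blocks of size two at $\pm i\omega\neq0$, called the complex double integrator, was recorded as open in \cite{LCC} and treated by Chitour \cite{Chitour}. He conjectured that a controllable system $(\Sigma)$ without exponentially unstable modes admits a stabilizing static linear feedback if and only if its imaginary Jordan blocks have size at most two.

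We prove that, for a single input, this is the exact criterion in the class of feedbacks
\beq\label{eq:fb}
u(t)=\int_{[0,\infty)}d\mu(s)\,x(t-s),
\eeq
where $\mu$ is a matrix of finite measures. These are the linear time-invariant operators with fading memory of Boyd and Chua \cite{BC}. They include static gains, stable linear filters, and point or distributed delays. The two directions are as follows.
\begin{itemize}
\item The criterion is sufficient for any number of inputs, any monotone saturations and any frequencies (Theorem~\ref{th:suff}). The feedback is a static gain plus an integrable kernel of arbitrarily small relative mass.
\item It is necessary for a single input and the saturations used in \cite{Chitour} (Theorem~\ref{th:nec}). This extends the obstruction of \cite{Fuller,SY} to arbitrary spectra and to all feedbacks \eqref{eq:fb}. In particular it gives the ``only if'' part of the conjecture in that setting.
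\end{itemize}
The stabilizing feedback also keeps the state bounded under arbitrary bounded errors on $u$, and preserves convergence under additive disturbances in $L^p$ for every finite $p$. For comparison, when $p>2$ such disturbances can destabilize the double integrator under static linear feedback, see \cite{Chitour2001,SSS}. Our kernel depends on the arithmetic of the frequencies and decays slowly. We claim no exponential rate of convergence, and we do not decide the ``if'' part of the conjecture for static feedbacks.

Let us explain the role of the memory. As in \cite{Chitour}, we pass to a rotating frame, where the closed loop is close to an averaged mechanical system. An oscillation of large amplitude $M$ then lasts a time of order $T=\sqrt M$. A static derivative action removes only a fraction of order $1/T$ of its energy. With several frequencies, small divisors prevent us from bounding the averaging error so sharply. The main observation is that this error is nevertheless \emph{summable over the dyadic time scales}, whatever the frequencies (Lemma~\ref{le:osc}). We can therefore assign to each scale a lead filter whose damping dominates the error at that scale, and still have a finite total gain. For the converse we construct trajectories of polynomial growth. When the largest blocks include an oscillatory one, these follow a self-similar spiral at the highest frequency among the largest blocks.

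Several ideas are borrowed. The rotating frame, the rescaling and the use of monotonicity on short time windows come from \cite{Chitour}. Our energy is of Lur'e type, with memory terms as in viscoelasticity \cite{Daf}. Lemma~\ref{le:osc} is in the spirit of the oscillation inequalities of ergodic theory \cite{JKRW}, and its counting step resembles a lemma of Goemans used in \cite{Radzik}. Continuing a self-similar solution of a truncated system is the method of \cite{KF}, which we combine with a Lyapunov--Perron argument.

We end with a question. With several inputs the criterion is not necessary, see \cite{YSS} and Remark~\ref{rem:scope}. Which multi-input systems with larger blocks can be stabilized by a feedback \eqref{eq:fb}?

\section{Notations and statements of the main results}\label{se:not}
We write $|\cdot|$ for Euclidean norms and the induced matrix norms. Zero counts as an imaginary eigenvalue. The letters $c,C$ denote positive constants which may change from line to line.

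\begin{definition}[Saturation function]\label{def:sat}
A function $\sigma:\R\to\R$ is a \emph{saturation function} with constants $c_1,c_2>0$ if
\begin{description}
\item[$(s1)$] it is nondecreasing and globally Lipschitz;
\item[$(s2)$] $c_1\min(1,|s|)\le|\sigma(s)|\le c_2\min(1,|s|)$ for every $s\in\R$.
\end{description}
It is \emph{regular} if, in addition,
\begin{description}
\item[$(s3)$] it is odd, and concave on $\R_+$.
\end{description}
\end{definition}
The regular saturation functions are those of \cite[Definition 1]{Chitour}.

\begin{definition}[Linear feedback with fading memory]\label{def:fb}
A \emph{linear feedback with fading memory} is a law $u=\mu*x$ as in \eqref{eq:fb}, where $\mu$ is an $m\times n$ matrix of finite signed Borel measures on $[0,\infty)$. The closed loop with disturbances $d,f$ is
\beq\label{eq:cl}
\dot x=Ax+B\sigma(\mu*x+d)+f,\qquad t\ge0.
\eeq
Its initial datum, or \emph{history}, is any bounded continuous function on $(-\infty,0]$. The feedback is \emph{globally stabilizing} if, for $d=0$ and $f=0$, every trajectory tends to zero, and $\sup_{t\ge0}|x(t)|\to0$ as $\sup_{t\le0}|x(t)|\to0$.
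\end{definition}
The right-hand side of \eqref{eq:cl} is globally Lipschitz for the uniform norm. Hence trajectories exist for all $t\geq0$, are unique, and depend continuously on the history. By time invariance, the initial time may be any $t_0$. For a static feedback the definition is the usual GAS property.

The criterion under study is the following.
\begin{description}
\item[$(J)$] The pair $(A,B)$ is stabilizable, no eigenvalue of $A$ has positive real part, and the Jordan blocks of $A$ at imaginary eigenvalues have size at most two.
\end{description}

\begin{theorem}\label{th:suff}
Assume $(J)$, with $m\geq1$ arbitrary, and let $c_1,c_2,\eta>0$. There exists a feedback
$$
u(t)=Kx(t)+\int_0^\infty H(s)x(t-s)\,ds,\qquad \int_0^\infty|H(s)|\,ds\le\eta|K|,
$$
with the following properties for all saturation functions $\sigma_1,\dots,\sigma_m$ with constants $c_1,c_2$.
\begin{description}
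\item[$(a)$] It is globally stabilizing.
\item[$(b)$] If $d\in L^\infty(\R_+,\R^m)$ and $f\in L^p(\R_+,\R^n)$ with $1\le p<\infty$, every trajectory of \eqref{eq:cl} is bounded and
$$
\limsup_{t\to\infty}|x(t)|\le C\,\bar d\,\log^8(2+\bar d),\qquad \bar d=\lim_{t\to\infty}\|d\|_{L^\infty(t,\infty)},
$$
where $C$ does not depend on $d$, $f$ or the history.
\end{description}
\end{theorem}

\begin{theorem}\label{th:nec}
Let $m=1$ and let $\sigma$ be a regular saturation function. If, for some linear feedback with fading memory, every trajectory of \eqref{eq:cl} with $d=0$ and $f=0$ tends to zero, then $(J)$ holds.
\end{theorem}

\begin{corollary}
A single-input system $(\Sigma)$ with a regular saturation function admits a globally stabilizing linear feedback with fading memory if and only if $(J)$ holds.
\end{corollary}

\begin{remark}\label{rem:scope}
Theorem~\ref{th:nec} also covers finite dimensional linear compensators driven by $x$ and $\sigma(u)$, stable or not, and hence linear anti-windup schemes without algebraic loop. Indeed, the plant and the compensator form a single-input system with a block triangular matrix, whose minimal polynomial is a multiple of that of $A$. So the interconnection is not GAS if $A$ has an imaginary block of size at least three.

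The assumption $m=1$ cannot be dropped. If $A$ is a nilpotent Jordan block of any size and $B=I_n$, then $u=-x$ produces a cascade of scalar equations whose solutions all tend to zero.
\end{remark}

\section{Proof of Theorem~\ref{th:suff}}\label{se:suff}
We first reduce to a normal form. The feedback will not depend on the component of $x$ in the stable subspace of $A$. That component solves an exponentially stable linear equation driven by $f$ and by $\sigma(u+d)$, where $|\sigma(u+d)|\le c_2|u+d|$. It therefore inherits $(a)$ and $(b)$ from the remaining component. If $A$ is Hurwitz we take $u=0$. Otherwise we may assume that the spectrum of $A$ is imaginary and that $(A,B)$ is controllable.

Take the real Jordan form and group the blocks by size. With $w=\sigma(u+d)$ and $x=(q,v,r)$, the system reads
\beq\label{eq:NF}
\left\{
\begin{array}{lll}
\dot q&=&\Omega_1q+v+B_qw+f_q,\\
\dot v&=&\Omega_1v+B_vw+f_v,\\
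\dot r&=&\Omega_2r+B_rw+f_r,
\end{array}\right.
\eeq
where $\Omega_1,\Omega_2$ are skew-symmetric. Either $(q,v)$ or $r$ may be absent. Set
$$
\xi=(q,r),\qquad \Omega=\diag(\Omega_1,\Omega_2),\qquad G=\begin{pmatrix}B_v\\B_r\end{pmatrix}.
$$
The pair $(\Omega,G)$ is controllable, since it describes the $(v,r)$-subsystem. A vector $y$ of the size of $q$ is identified with the vector $(y,0)$ of the size of $\xi$.

\subsection{Choice of the feedback}
Let $\omega\in\R^D$, $D\geq1$, list the frequencies of $\Omega$. Thus $e^{t\Omega}$ is the value at $t\omega$ of a smooth $2\pi\Z^D$-periodic matrix function. For $L>0$, define
$$
\varpi(L)=\sup_g\Big|\frac1L\int_0^Lg(t\omega)\,dt-\frac1L\int_{-L}^0g(t\omega)\,dt\Big|,
$$
where $g$ ranges over the real $1$-Lipschitz $2\pi\Z^D$-periodic functions. This class is translation invariant, so $\varpi(L)$ compares any two adjacent windows of length $L$.

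\begin{lemma}\label{le:osc}
There exists $C_D>0$, depending only on $D$, such that for every integer $\ell\ge1$,
$$
\#\{j\in\Z:\ \varpi(2^j)>4^{-\ell}\}\le C_D\,\ell.
$$
\end{lemma}
\begin{proof}
Constants in this proof depend only on $D$. We may assume that $g$ has mean zero, so that $|g|\le C$. For an integer $Q\ge2$, the Fej\'er mean of order $Q$ of $g$ is within $CQ^{-1/2}$ of $g$. It is a combination, with bounded coefficients, of the characters indexed by $k\in\Z^D$ with $|k|_\infty\le Q$.

Let $\mathcal F$ be the set of nonzero values of $|k^T\omega|$ for these $k$. For one character, the difference of the two averages vanishes if $k^T\omega=0$. If $|k^T\omega|=a>0$, its modulus is
$$
\frac{|1-e^{iaL}|^2}{aL}\le\min\Big(aL,\frac4{aL}\Big).
$$
It follows that
\beq\label{eq:gap}
\varpi(L)\le CQ^{-1/2}\quad\hbox{unless }aL\in[Q^{-D-1},Q^{D+1}]\hbox{ for some }a\in\mathcal F.
\eeq

Put $R=(D+1)!\,Q^D$. We claim that $\mathcal F$ contains no $a_0,\dots,a_D$ with $a_{i+1}>Ra_i$ for all $i<D$. Indeed, let $k_0,\dots,k_D$ be corresponding integer vectors. By Cramer's rule they satisfy a nontrivial relation $\sum n_ik_i=0$ with integers $|n_i|\le D!\,Q^D$. If $i$ is the largest index with $n_i\ne0$, then $i\ge1$ and $a_i\le D\cdot D!\,Q^Da_{i-1}$, a contradiction.

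Choosing repeatedly the smallest uncovered element, we thus cover $\mathcal F$ by at most $D$ intervals $[a,Ra]$. The exception in \eqref{eq:gap} therefore concerns at most $C\log Q$ values $L=2^j$. It remains to take for $Q$ a sufficiently large constant multiple of $16^\ell$.
\end{proof}

\begin{lemma}\label{le:weights}
There exist $k_0\in\N$ and numbers $\theta_k\in(0,1)$, $k\ge k_0$, such that $L_k=2^k\theta_k^2$ is a positive integer and
\beq\label{eq:weights}
\theta_k\ge k^{-2},\qquad \varpi(L_k)\le\theta_k^4,\qquad \sum_{k\ge k_0}\theta_k<\infty.
\eeq
\end{lemma}
\begin{proof}
Let $\ell_k$ be the largest integer $\ell\in[1,4\log_2k]$ such that $\varpi(2^{k-\ell})\le4^{-\ell}$. By Lemma~\ref{le:osc} with $\ell=1$, it exists for all $k$ from some $k_0\ge16$ on, and then $\ell_k\le k$. Set $\theta_k=2^{-\ell_k/2}$. Only the summability needs proof.

If $\ell_k+1>4\log_2k$, then $\theta_k\le\sqrt2\,k^{-2}$. For the other indices, $\varpi(2^{k-\ell_k-1})>4^{-\ell_k-1}$, so at most $C_D(\ell+1)$ of them satisfy $\ell_k=\ell$. Their contribution is at most $C_D\sum_\ell(\ell+1)2^{-\ell/2}$.
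\end{proof}

For an integer $J\ge k_0$, to be chosen large, the feedback is
\beq\label{eq:law}
\begin{gathered}
u=-4^{-J}G^Tz,\qquad z=\xi+\sum_{j\ge J}\theta_j(q-q_j),\\
q_j(t)=2^{-j}\int_0^\infty e^{-2^{-j}s}e^{s\Omega_1}q(t-s)\,ds.
\end{gathered}
\eeq
Thus $\dot q_j=\Omega_1q_j+2^{-j}(q-q_j)$. From now on, sums over $j$ run over $j\ge J$. Put
$$
\lambda=\Big(\sum_j\theta_j\Big)^{1/2}.
$$
This number tends to zero as $J\to\infty$, and we assume $\lambda\le1$. The law \eqref{eq:law} has the form required in Theorem~\ref{th:suff}, with $|K|\ge c4^{-J}$ and $\int|H|\le C4^{-J}\lambda^2$. Hence $\int|H|\le\eta|K|$ for $J$ large.

\subsection{Study of the closed loop at a given amplitude}
To an amplitude $M>0$ we attach a time $T$, an integer $k\ge J$, a step $\tau$ and a norm $|\cdot|_M$ by
$$
T=\max(2^J,\sqrt M),\qquad 2^k\le T<2^{k+1},\qquad \tau=\frac{L_k}T,\qquad |x|_M=\frac{\max(|\xi|,T|v|)}M.
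$$
They satisfy
\beq\label{eq:tau}
\frac1T\le\tau,\qquad \frac{\theta_k^2}2\le\tau\le\theta_k^2\le\lambda^2\theta_k.
\eeq
The key estimate says that one value of $J$ works at all amplitudes.

\begin{proposition}\label{prop:key}
If $J$ is large enough, depending only on $A,B,c_1,c_2$, the following holds for every $M>0$. Let $x$ be a trajectory of \eqref{eq:NF}, \eqref{eq:law} such that, almost everywhere on an interval $[t_0,t_1)\subset\R_+$,
\beq\label{eq:hyp}
|x|_M\le1,\qquad |d|\le4^{-J}\tau^2M,\qquad |f_q|\le\frac{\tau M}T,\qquad |f_v|,|f_r|\le\frac{\tau M}{T^2}.
\eeq
\begin{description}
\item[$(i)$] If $|x|\le\tau M/T$ on $(-\infty,t_0]$, then $|x|_M\le1/2$ on $[t_0,t_1)$.
\item[$(ii)$] If $t_1=\infty$, then $|x(t)|_M\le1/2$ for all large $t$.
\end{description}
\end{proposition}

In this subsection, $c$, $C$ and the constants in $O(\cdot)$ depend only on $A,B,c_1,c_2$. In particular they depend neither on $J$ nor on $M$.

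We rescale and pass to the rotating frame, replacing $\xi$, $v$ and $q_j$ by
$$
\frac1Me^{-Tt\Omega}\xi(Tt),\qquad \frac TMe^{-Tt\Omega_1}v(Tt),\qquad \frac1Me^{-Tt\Omega_1}q_j(Tt).
$$
We keep the same letters for the new variables, for $z=\xi+\sum\theta_j(q-q_j)$ and for the rescaled times $t_0,t_1$. Then $|\xi|,|v|\le1$ on $[t_0,t_1)$, and
$$
\dot q_j=a_j(q-q_j),\qquad a_j=2^{-j}T,\qquad 1\le a_k<2.
$$

Let $\Lambda=4^{-J}M$, so that $M/T^2=\min(1,\Lambda)$. The function
$$
\Psi(u)=\frac1{\Lambda\min(1,\Lambda)}\sum_{i=1}^m\int_0^{\Lambda u_i}\sigma_i(s)\,ds
$$
is $C^1$ and convex by $(s1)$, and $\Psi(0)=0$. By $(s2)$, uniformly in $\Lambda$,
\beq\label{eq:Psi}
|\nabla\Psi(u)|\le C(1+|u|),\qquad \Psi(u)\ge c\min(|u|,|u|^2).
\eeq
With $G(t)=e^{-Tt\Omega}G$, define
$$
\Phi(t,z)=\Psi(-G(t)^Tz),\qquad \Phi^d(t,z)=\Psi\big(-G(t)^Tz+d(Tt)/\Lambda\big).
$$
For $z=O(1)$, both are $O(1)$-Lipschitz in $z$, and $\Phi^d=\Phi+O(\tau^2)$ by \eqref{eq:hyp}. Finally, let
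$$
F(t)=(F_q(t),F_r(t))=\nabla_z\Phi^d(t,z(t))=-\frac{T^2}MG(t)w(Tt).
$$

\begin{lemma}\label{le:filters}
In both cases $(i)$ and $(ii)$ there exist $s_0\ge t_0$, equal to $t_0$ in case $(i)$, and functions $v_j$ with $|v_j|\le2$ such that, on $[s_0,t_1)$,
\beq\label{eq:TM}
(T_M)\quad
\left\{\begin{array}{rll}
\dot q&=&v+O(\tau),\\
\dot v&=&-F_q+O(\tau),\\
T\dot r&=&-F_r+O(\tau),\\
\dot v_j&=&\dot v-a_jv_j.
\end{array}\right.
\eeq
Moreover, with $y=v+\sum\theta_jv_j$,
\beq\label{eq:zy}
z=\xi+O(\lambda^2),\qquad \dot z=y+O(\tau),\qquad |F|+|y|+|\dot y|=O(1).
\eeq
\end{lemma}
\begin{proof}
We have $|q_j(t)|\le1+|q_j(t_0)|e^{-a_j(t-t_0)}$. In case $(i)$ this gives $\sum\theta_j|q_j|\le2\lambda^2$. In case $(ii)$ the values $q_j(t_0)$ are bounded in $j$, because the history is bounded. By dominated convergence the same inequality then holds after increasing $t_0$. Thus $z=\xi+O(\lambda^2)$.

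By \eqref{eq:Psi}, both $T^2w/M$ and $F$ are $O(1)$. The first three equations of \eqref{eq:TM} now follow from \eqref{eq:NF} and \eqref{eq:hyp}. The term $B_qw$ contributes $O(1/T)=O(\tau)$.

Define $v_j$ by the last equation and $v_j(t_0)=0$. Then $a_j|v_j|\le\|\dot v\|_\infty=O(1)$. The function $v-v_j$ solves $\dot g=a_j(v-g)$ with $g(t_0)=v(t_0)$, so $|v-v_j|\le1$. This gives the bounds on $v_j$, $y$ and $\dot y$.

The difference $\delta_j=a_j(q-q_j)-(v-v_j)$ satisfies $\dot\delta_j=-a_j\delta_j+a_j(\dot q-v)$. Hence
$$
|\delta_j(t)|\le|\delta_j(t_0)|e^{-a_j(t-t_0)}+C\tau.
$$
In case $(i)$ we have $|q(t_0)|,|q_j(t_0)|\le\tau/T$ and $|v(t_0)|\le\tau$, so $|\delta_j(t_0)|\le3\tau$. In case $(ii)$ the values $\delta_j(t_0)$ are bounded in $j$. In both cases $\sum\theta_j|\delta_j|=O(\tau)$ from a time $s_0$ as in the statement. Since $\dot q-\dot q_j=v_j-\delta_j+O(\tau)$ and $\dot r=O(\tau)$, we get $\dot z=y+O(\tau)$.
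\end{proof}

Let $s_l=s_0+l\tau$ and $I_l=[s_l,s_{l+1}]$. We write $\xi_l,r_l,z_l,y_l$ for the values at $s_l<t_1$, and set
$$
\rho_l^2=|\xi_l|^2+|v(s_l)|^2,\qquad \Phi_l(z)=\frac1\tau\int_{I_l}\Phi(t,z)\,dt.
$$
In the original time, $I_l$ has length $L_k$. For fixed $z=O(1)$, the function $\Phi(t,z)$ is the value at $Tt\omega$ of an $O(1)$-Lipschitz periodic function. By \eqref{eq:weights} and \eqref{eq:tau},
\beq\label{eq:adj}
|\Phi_{l+1}(z)-\Phi_l(z)|\le C\varpi(L_k)\le C\tau^2.
\eeq
By controllability of $(\Omega,G)$ and orthogonality of $e^{t\Omega}$, the integral of $|G^Te^{t\Omega}\xi|^2$ over any unit interval is at least $c|\xi|^2$. Since $L_k$ is a positive integer, \eqref{eq:Psi} yields
\beq\label{eq:coer}
\Phi_l(\xi)\ge c|\xi|^2\quad\hbox{for }|\xi|\le1.
\eeq

The next two lemmas estimate variations over one window $I_l\subset[s_0,t_1)$. The first shows that the $k$-th filter dissipates energy.

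\begin{lemma}\label{le:energy}
Let $\mathcal K=\frac12\big(|v|^2+\sum\theta_j|v_j|^2\big)$ and $E_l=\mathcal K(s_l)+\Phi_l(z_l-\tau y_l)$. Then
$$
E_{l+1}-E_l\le-\theta_k\int_{I_l}|v_k|^2dt+C\tau^2.
$$
\end{lemma}
\begin{proof}
From \eqref{eq:TM} and $a_k\ge1$,
\beq\label{eq:kin}
\dot{\mathcal K}=y^T\dot v-\sum\theta_ja_j|v_j|^2\le-F^Ty-\theta_k|v_k|^2+C\tau.
\eeq
Fix $t\in I_l$. The function $g(s)=\Phi^d\big(t,z(t)+(s-t)y(t)\big)$ is convex and $t\ge s_l$. Therefore
$$
\tau F(t)^Ty(t)=\tau g'(t)\ge g(s_l)-g(s_l-\tau).
$$
By \eqref{eq:zy},
\begin{align*}
z(t)+(s_l-t)y(t)&=z_{l+1}-\tau y_{l+1}+O(\tau^2),\\
z(t)+(s_l-\tau-t)y(t)&=z_l-\tau y_l+O(\tau^2).
\end{align*}
Replace $\Phi^d$ by $\Phi$, at a cost $O(\tau^2)$, and average over $t\in I_l$. We obtain
$$
\int_{I_l}F^Ty\,dt\ge\Phi_l(z_{l+1}-\tau y_{l+1})-\Phi_l(z_l-\tau y_l)-C\tau^2.
$$
The lemma follows from this inequality, \eqref{eq:adj} and \eqref{eq:kin}.
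\end{proof}

The second lemma transfers the dissipation to the whole state.

\begin{lemma}\label{le:virial}
Let $Y=q^T(2v_k-v)$. Then
$$
\Big[Y+\frac T2|r|^2\Big]_{s_l}^{s_{l+1}}\le\tau(-c\rho_l^2+C\lambda^2)+C\int_{I_l}|v_k|\,dt.
$$
\end{lemma}
\begin{proof}
Since $\frac d{dt}(2v_k-v)=\dot v-2a_kv_k$ and $a_k<2$, system \eqref{eq:TM} gives
$$
\frac d{dt}\Big(Y+\frac T2|r|^2\Big)=-|v|^2-\xi^TF+O(|v_k|+\tau).
$$
By convexity, $z^TF\ge\Phi^d(t,z)-\Phi^d(t,0)$. On $I_l$, both $z$ and $\xi$ equal $\xi_l+O(\lambda^2)$, and $v=v(s_l)+O(\lambda^2)$, because $\tau\le\lambda^2$. Hence $\xi^TF\ge\Phi(t,\xi_l)-C\lambda^2$. We integrate over $I_l$ and use \eqref{eq:coer}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Set
$$
V_l=E_l+\lambda\theta_kY(s_l),\qquad \beta=\frac{\lambda\theta_kT}2,\qquad h=\lambda\theta_k\tau.
$$
We have $-|v_k|^2+C\lambda|v_k|\le C^2\lambda^2/4$, and $\tau^2\le h\lambda$ by \eqref{eq:tau}. Lemmas~\ref{le:energy} and~\ref{le:virial} therefore give
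\beq\label{eq:step}
V_{l+1}-V_l+\beta\big(|r_{l+1}|^2-|r_l|^2\big)\le h(-c\rho_l^2+C\lambda).
\eeq
By \eqref{eq:zy} and \eqref{eq:coer},
\beq\label{eq:V}
c\rho_l^2-C\lambda\le V_l\le C(\rho_l+\lambda).
\eeq
Note also that $\lambda\beta\ge\theta_k^2T/2\ge1/2$, so $1/\beta\le2\lambda$. In case $(i)$ we have $\rho_0=O(\tau)$, hence $V_0=O(\lambda)$.

We use the following elementary fact twice. Let $a,\vp,\vp'>0$. Suppose that a real sequence satisfies $W_{l+1}\le W_l+\vp$ for every $l$, and $W_{l+1}\le W_l-\vp'$ whenever $W_l\ge a$. Then $W_l\le\max(W_0,a+\vp)$ for every $l$. If the sequence is infinite, then $W_l\le a+\vp$ for all large $l$.

First take $W_l=|r_l|^2+V_l/\beta=|r_l|^2+O(\lambda)$. By \eqref{eq:step} and $\rho_l\ge|r_l|$, the fact applies with $a,\vp=O(\lambda)$. Thus $r_l=O(\lambda^{1/2})$, for every $l$ in case $(i)$ and for all large $l$ in case $(ii)$.

For these indices, $|r_{l+1}-r_l|\le C\tau/T$ implies
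$$
\beta\,\big||r_{l+1}|^2-|r_l|^2\big|\le Ch\lambda^{1/2},\qquad\hbox{so that}\qquad V_{l+1}-V_l\le h(-c\rho_l^2+C\lambda^{1/2}).
$$
By the upper bound in \eqref{eq:V}, the fact now applies to $V_l$ with $a,\vp=O(\lambda^{1/4})$. The lower bound then gives $\rho_l=O(\lambda^{1/8})$, again for every $l$ in case $(i)$ and for all large $l$ in case $(ii)$.

During one step, $(\xi,v)$ moves by $O(\tau)$. Hence $|x|_M\le C\lambda^{1/8}$ at the corresponding times. We choose $J$ so large that $C\lambda^{1/8}\le1/2$.
\end{proof}

\subsection{End of the proof}
Fix $J$ as above. Constants may now depend on $J$. Define
$$
\mathcal N(x)=\max(|\xi|,2^J|v|,|v|^2).
$$
Then $|x|_M\le1$ is equivalent to $\mathcal N(x)\le M$, and $|x|_M\le1/2$ implies $\mathcal N(x)\le M/2$.

\emph{Stability.} Let $d=0$, $f=0$ and $M>0$. Suppose that the history is bounded by $\tau M/T$. Apply Proposition~\ref{prop:key}$(i)$ up to the first time at which $|x|_M=1$. It shows that there is no such time, so $\mathcal N(x)\le M$ on $\R_+$.

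\emph{Boundedness.} Let $d\in L^\infty$ and $f\in L^p$. Given $M$, let $\zeta$ solve
$$
\dot\zeta=(A-T^{-1}I)\zeta+f,\qquad \zeta=0\hbox{ on }(-\infty,0].
$$
Then $\hat x=x-\zeta$ is a trajectory with the same history as $x$, for the disturbances $\hat f=\zeta/T$ and $\hat d=d+\mu*\zeta$. H\"older's inequality and \eqref{eq:NF} give
$$
|\zeta_q|+|\mu*\zeta|\le CT^{2-1/p}\|f\|_p,\qquad |\zeta_v|+|\zeta_r|\le CT^{1-1/p}\|f\|_p.
$$
For $M$ large we have $M=T^2$ and $\tau\ge\frac12(\log_2T)^{-4}$. So, if $M$ is large enough, $\hat d$ and $\hat f$ satisfy \eqref{eq:hyp}, and the history is bounded by $\tau M/T$. The argument used for stability shows that $\hat x$ is bounded. Hence $x$ is bounded.

\emph{Asymptotic bound.} Suppose that $\mathcal N_\infty=\limsup_{t\to\infty}\mathcal N(x(t))$ is positive, and take $M=\frac32\mathcal N_\infty$. The function $\zeta$ associated with this $M$ tends to zero, since $A-T^{-1}I$ is Hurwitz and $p<\infty$. So do $\hat f$ and $\hat d-d$. If $\bar d<4^{-J}\tau^2M$, then $\hat x$ satisfies \eqref{eq:hyp} on some half-line. Proposition~\ref{prop:key}$(ii)$ then gives $\mathcal N_\infty\le M/2$, which is false. Therefore
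$$
\bar d\ge4^{-J}\tau^2M\ge\frac{cM}{\log^8(2+M)}.
$$
This implies first that $\log(2+M)\le C\log(2+\bar d)$, and then that $M\le C\bar d\log^8(2+\bar d)$. Since $|x|\le2\mathcal N(x)$, we have proved $(b)$. Taking $d=0$ and $f=0$ completes the proof of $(a)$. \qed

\section{Proof of Theorem~\ref{th:nec}}\label{se:nec}
The notations of Section~\ref{se:suff} are no longer in force. Write $b$ for $B$ and $w=\sigma(u)$. After rescaling $b$, we may assume that $\sigma(+\infty)=1$. Suppose that every trajectory tends to zero.

If $\ell^*A=\lambda\ell^*$ with $\ell\neq0$, then $\frac d{dt}\ell^*x=\lambda\ell^*x+\ell^*b\,w$. Since $w$ is bounded, $\re\lambda>0$ is impossible. If $\re\lambda=0$, we must have $\ell^*b\ne0$. Thus the first two requirements of $(J)$ hold. Moreover, each imaginary eigenvalue $i\omega$ has a single Jordan block, and the component $b_\omega$ of $b$ in its generalized eigenspace is a cyclic vector of that space.

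Let $\nu$ be the largest size of an imaginary block. We assume that $\nu\ge3$ and construct an unbounded trajectory. Let $\mathcal W$ be the set of real $\omega$ such that $i\omega$ has a block of size $\nu$. This set is symmetric. For $\omega\in\mathcal W$, put
$$
h_\omega=(A-i\omega)^{\nu-1}b_\omega,\qquad c_\omega=\int e^{-i\omega s}d\mu(s)\,h_\omega.
$$
Then $h_\omega$ is an eigenvector. We have $c_\omega\ne0$, since otherwise $\re(e^{i\omega t}h_\omega)$ would be a trajectory, with $u=0$, that does not tend to zero.

Write the component of $x$ in the generalized eigenspace of $i\omega$ as
$$
e^{i\omega t}\sum_{j=0}^{\nu-1}t^{\nu-j}Z_{\omega,j}(t)(A-i\omega)^{\nu-1-j}b_\omega,\qquad t>0.
$$
Here $Z_\omega\in\CC^\nu$ and $Z_{-\omega}=\overline{Z_\omega}$. We consider trajectories which start at a large time $t_0\geq 1$ from the following history:
\begin{itemize}
\item $x=0$ on $(-\infty,0]$;
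\item on $(0,t_0]$, each $Z_\omega$, $\omega\in\mathcal W$, is constant, and all other spectral components vanish.
\end{itemize}
We call them \emph{prepared}. The values $Z_\omega(t_0)$ will lie in a fixed bounded set. All estimates below are uniform over such trajectories and over $t\ge t_0$, and $o(1)$ refers to the limit $t_0\to\infty$.

Let $z_\omega(t)=t^\nu Z_{\omega,0}(t)$, extended by zero to $t\le0$. For $t>t_0$ we have $z_\omega^{(j)}=t^{\nu-j}Z_{\omega,j}$ for $j<\nu$, and $z_\omega^{(\nu)}=e^{-i\omega t}w$. In the time $s=\log(t/t_0)$, this reads
\beq\label{eq:Z}
\frac{dZ_\omega}{ds}=\mathcal LZ_\omega+e^{-i\omega t}w\,\mathbf e,\qquad (\mathcal LZ)_j=Z_{j+1}-(\nu-j)Z_j,
\eeq
where $Z_\nu=0$ and $\mathbf e$ is the last basis vector. Since $\mathcal L$ is Hurwitz, $Z_\omega=O(1)$.

\begin{lemma}\label{le:u}
Along a prepared trajectory, set
$$
U_\omega(t)=\int e^{-i\omega a}z_\omega(t-a)\,d\mu(a)\,h_\omega,\qquad D_\omega(t)=\sup_{0<t'\le t}(t'/t)^{\nu-1}|Z_\omega(t')|.
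$$
Then, for $t_0\le t\le t'\le t+\sqrt t$,
\beq\label{eq:u}
u(t')=\sum_{\omega\in\mathcal W}e^{i\omega t'}U_\omega(t)+O(t^{\nu-1/2}),\qquad
\frac{U_\omega(t)}{t^\nu}=c_\omega Z_{\omega,0}(t)+o(1)D_\omega(t).
\eeq
\end{lemma}
\begin{proof}
The remaining spectral components start from zero and have a bounded input. They are stable or belong to imaginary blocks of size less than $\nu$, so they are $O(t^{\nu-1})$. Hence $x-\sum e^{i\omega\cdot}z_\omega h_\omega$ is $O(t^{\nu-1})$ on $(-\infty,2t]$. On that half-line, $z_\omega$ is $O(t^{\nu-1})$-Lipschitz. This proves the first formula.

For the second, note that $|\dot z_\omega(t)|\le\nu t^{\nu-1}|Z_\omega(t)|$ for almost every $t>0$. Thus
$$
|z_\omega(t)-z_\omega(t-a)|\le\nu t^\nu D_\omega(t)\min(a/t,1).
$$
By dominated convergence, $\int\min(a/t,1)\,d|\mu|(a)\to0$ as $t\to\infty$.
\end{proof}

\subsection{The case $\mathcal W=\{0\}$}
This case is a robust version of the results of \cite{Fuller,SY}. We drop the index $\omega=0$. All quantities are real, and \eqref{eq:u} gives
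$$
z^{(\nu)}=\sigma\big(cz+o(1)t^\nu\big),\qquad c=c_0\neq0.
$$
Since $|w|\le1$, the set defined by $|Z_j|\le1/(\nu-j)!$ for all $j$ is forward invariant.

If $c>0$, take $Z_j(t_0)=1/(\nu-j)!$. As long as $w\ge1/2$, we have $Z_0\ge1/(2\,\nu!)$. For $t_0$ large, the latter inequality forces $w>1/2$. So it holds forever, and $z$ is unbounded.

If $c<0$, consider
$$
\mathcal C=\{Z:\ 0\le Z_j\le1/(\nu-j)!\hbox{ for all }j,\quad Z_{\nu-1}\ge1/4\}.
$$
We claim that, for $t_0$ large and $Z(t_0)\in\pm\mathcal C$, if $Z(t_1)\in\mathcal C$ for some $t_1\ge t_0$, then $Z(t_2)\in-\mathcal C$ for some $t_2\ge3t_1/2$. As $\sigma$ is odd, the claim can be iterated. It gives $|z^{(\nu-1)}(t)|\ge t/4$ along an unbounded sequence of times, as required.

Suppose that the claim fails along a sequence with $t_0\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $a\mapsto t_1^{-\nu}z(t_1(1+a))$ converges in $C^{\nu-1}_{\rm loc}(\R_+)$ to some $\zeta$. We have $\zeta^{(\nu)}=-1$ wherever $\zeta>0$. The numbers $\zeta_j=\zeta^{(j)}(0)$ are nonnegative, and $\zeta_{\nu-1}\ge1/4$. So $\zeta$ is positive just after $0$, and
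$$
\zeta(a)=\sum_{j<\nu}\zeta_j\frac{a^j}{j!}-\frac{a^\nu}{\nu!}
$$
up to the first positive zero $\Delta$ of this polynomial.

The nonnegative numbers $\lambda_j=\nu!\,\zeta_j\Delta^{j-\nu}/j!$ have sum one. Hence, for $1\le i\le\nu-1$,
$$
\zeta^{(i)}(\Delta)=-\frac{i!\,\Delta^{\nu-i}}{\nu!}\sum_{j<\nu}\lambda_j\left[\binom\nu i-\binom ji\right]<0.
$$
Also, $\lambda_{\nu-1}\le1$ gives $\Delta\ge\nu\zeta_{\nu-1}\ge3/4$. Therefore
$$
-\frac{\zeta^{(\nu-1)}(\Delta)}{1+\Delta}=\frac{\Delta-\zeta_{\nu-1}}{1+\Delta}\ge\frac23\,\frac\Delta{1+\Delta}\ge\frac27>\frac14.
$$
For a fixed $a$ slightly larger than $\Delta$, all of $\zeta(a),\dots,\zeta^{(\nu-1)}(a)$ are thus negative, and $-\zeta^{(\nu-1)}(a)>(1+a)/4$. So $Z(t_1(1+a))\in-\mathcal C$ far along the subsequence. This contradiction proves the claim.

\subsection{The limit system when $\mathcal W\ne\{0\}$}
Let $\omega_*=\max\mathcal W>0$ and $\mathcal W'=\mathcal W\setminus\{\pm\omega_*\}$. We abbreviate the index $\omega_*$ to $*$. We look for a trajectory dominated by the frequency $\omega_*$. Choosing the largest frequency excludes resonances with the other blocks of size $\nu$, as the next lemma shows. It involves the modified saturation function of \cite{Chitour},
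$$
S(\varrho)=\frac1{2\pi}\int_0^{2\pi}\sigma(\varrho\cos a)\cos a\,da,
$$
which tends to $2/\pi$ as $\varrho\to\infty$. The three lemmas of this subsection are proved in the Appendix.

\begin{lemma}\label{le:avg}
On an interval $I$ of length $L\ge1$, let
$$
u(t)=\varrho\big(\cos(\omega_*t+\varphi)+g(t)+g_1(t)\big),\qquad g(t)=\sum_{\omega\in\mathcal W'}\hat g_\omega e^{i\omega t},
$$
where $g,g_1$ are real and continuous, $|\hat g_\omega|\le\vp$, $|g_1|\le\delta$ and $\varrho>0$. For every $\eta>0$, if $\vp$, $\delta$ and $1/\varrho$ are small enough, then
\begin{align*}
\Big|\frac1L\int_Ie^{-i\omega_*t}\sigma(u)\,dt-S(\varrho)e^{i\varphi}\Big|&\le C(\vp+\delta+1/L),\\
\Big|\frac1L\int_Ie^{-i\omega t}\sigma(u)\,dt-\frac2\pi\hat g_\omega\Big|&\le\eta\vp+C(\delta+1/L),\qquad\omega\in\mathcal W'.
\end{align*}
The smallness threshold depends only on $\eta,\sigma,\mathcal W$, and $C$ depends only on $\mathcal W$.
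\end{lemma}

Write $c_*=|c_*|e^{i\psi}$ with $|\psi|\le\pi$. In view of Lemmas~\ref{le:u} and~\ref{le:avg}, the limit system for $Z_*$ is
\beq\label{eq:lim}
(T_\infty)\quad \frac{dZ}{ds}=\mathcal LZ+\frac2\pi e^{i\psi}\frac{Z_0}{|Z_0|}\,\mathbf e,\qquad Z_0\neq0.
\eeq
It commutes with multiplication by complex numbers of modulus one. So the map $\Pi(Z)=Z\,\overline{Z_0}/|Z_0|$ sends its solutions to those of a smooth vector field $\mathcal V$ on $(0,\infty)\times\CC^{\nu-1}$. We call a linear map \emph{hyperbolic} if it has no imaginary eigenvalue.

\begin{lemma}\label{le:hyp}
For every $\nu\ge3$ and every $\psi\in[-\pi,\pi]$, the field $\mathcal V$ has an equilibrium $Z^\circ$ at which $d\mathcal V(Z^\circ)$ is hyperbolic.
\end{lemma}

Hyperbolicity matters because, for a general finite measure, the error $o(1)$ in \eqref{eq:u} has no rate. We use it through the following shooting lemma.

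\begin{lemma}\label{le:shoot}
Let $\mathcal A$ be a hyperbolic endomorphism of a Euclidean space. There exists $\eta_0>0$ with the following property. Let $X(s)=X(s,X_0)$ be jointly continuous in $s\ge0$ and $|X_0|\le1$, with $X(0)=X_0$. Assume that
\beq\label{eq:shoot}
\Big|X(s)-X(l)-\int_l^s\mathcal AX\Big|\le\eta_0
\eeq
whenever $l\ge0$ is an integer, $l\le s\le l+1$, and $|X|\le1$ on $[0,s]$. Then, for some $X_0$, one has $|X(s)|\le1$ for all $s\ge0$.
\end{lemma}

\subsection{Construction of a growing trajectory}
For $\omega\in\mathcal W'$, let
$$
k_\omega=\frac{c_\omega}{\pi|c_*|Z^\circ_0},\qquad \mathcal L_\omega Z=\mathcal LZ+k_\omega Z_0\,\mathbf e.
$$
Fix $\alpha\in(0,1/2)$ such that every $\mathcal L_\omega+\alpha I$ is hyperbolic. Only finitely many values are excluded. For a small $\kappa>0$, define, along a prepared trajectory and with $t=t_0e^s$,
$$
X(s)=\left(\frac{\Pi(Z_*(t))-Z^\circ}\kappa,\ \Big(\frac{Z_\omega(t)}{\vp(s)}\Big)_{\omega\in\mathcal W'}\right),\qquad \vp(s)=\kappa^2e^{-\alpha s}.
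$$
This vector lies in the real space in which the first entry belongs to $\R\times\CC^{\nu-1}$ and the entries indexed by $\pm\omega$ are conjugate. On that space, the map
$$
\mathcal A=\diag\big(d\mathcal V(Z^\circ),(\mathcal L_\omega+\alpha I)_{\omega\in\mathcal W'}\big)
$$
is hyperbolic.

To make $X$ defined and continuous for all $s$, we replace the denominator $|Z_0|$ of $\Pi$ by $\max(|Z_0|,Z_0^\circ/2)$. For $\kappa<Z_0^\circ/2$, the inequality $|X|\le1$ forces $|Z_{*,0}|>Z_0^\circ/2$, so the modification is inactive there. Each $X_0$ in the unit ball determines a prepared trajectory with $Z_{*,0}(t_0)>0$ and $X(0)=X_0$. The resulting function $X(s,X_0)$ is continuous.

We now check \eqref{eq:shoot}. We fix $\eta$ small, then $\kappa$ small, and then let $t_0$ be large. The constants in $O(\cdot)$ are independent of these three choices.

Assume that $|X|\le1$ on $[0,s]$, and let $t=t_0e^s$ and $\vp=\vp(s)$. Since $\alpha<\nu-1$, we have $D_\omega(t)\le\vp$ for $\omega\in\mathcal W'$. Also, $|Z_{*,0}(t)|=Z_0^\circ+O(\kappa)$. By Lemma~\ref{le:u}, the signal $u$ has on $I=[t,t+\sqrt t]$ the form required in Lemma~\ref{le:avg}, with
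$$
\varrho e^{i\varphi}=2U_*(t),\qquad \varrho\ge ct^\nu,\qquad \hat g_\omega=\frac{U_\omega(t)}\varrho=O(\vp),\qquad \delta=O(t^{-1/2}).
$$
Since $\alpha<1/2$,
\beq\label{eq:small}
t^{-1/2}/\vp\le\kappa^{-2}t_0^{-1/2}=o(1).
\eeq
Lemma~\ref{le:avg} and \eqref{eq:u} therefore give
\begin{align}
\frac1{\sqrt t}\int_Ie^{-i\omega_*t'}w\,dt'&=\frac2\pi e^{i\psi}\frac{Z_{*,0}(t)}{|Z_{*,0}(t)|}+O(\kappa^2)+o(1),\label{eq:m1}\\
\frac1{\sqrt t}\int_Ie^{-i\omega t'}w\,dt'&=k_\omega Z_{\omega,0}(t)+\big(O(\eta+\kappa)+o(1)\big)\vp,\qquad\omega\in\mathcal W'.\label{eq:m2}
\end{align}

Use \eqref{eq:Z} and the Taylor expansion of $\mathcal V$ at $Z^\circ$. As long as $|X|\le1$, the entries of $\mathcal R=dX/ds-\mathcal AX$ are
$$
\frac1\kappa\,d\Pi(Z_*)\left[\Big(e^{-i\omega_*t}w-\frac2\pi e^{i\psi}\frac{Z_{*,0}}{|Z_{*,0}|}\Big)\mathbf e\right]+O(\kappa)
\quad\hbox{and}\quad
\frac{e^{-i\omega t}w-k_\omega Z_{\omega,0}}{\vp}\,\mathbf e.
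$$
Cut $[t_0e^l,t_0e^s]$ into consecutive windows $[t,t+\sqrt t]$ and one last incomplete window. On each window the vectors $Z_\omega$ vary by $O(t^{-1/2})$. The quantities $\vp$ and $ds/dt$ have relative variation $O(t^{-1/2})$. By \eqref{eq:small}, freezing all of them changes the mean of $\mathcal R$ by $o(1)$.

Hence \eqref{eq:m1} and \eqref{eq:m2} show that the mean of $\mathcal R$, with respect to $ds$, over a complete window is $O(\eta+\kappa)+o(1)$. Since $\mathcal R=O(1/\vp)$, the incomplete window contributes $O(t^{-1/2}/\vp)=o(1)$ to the integral. Thus
$$
\Big|\int_l^s\mathcal R\Big|\le C(\eta+\kappa)+o(1),\qquad l\le s\le l+1.
$$
For suitable $\eta$, $\kappa$ and $t_0$, this is \eqref{eq:shoot}.

Lemma~\ref{le:shoot} provides a prepared trajectory with $|X|\le1$ for all $s\geq0$. It satisfies $|z_*(t)|\ge Z_0^\circ t^\nu/2$, so it is unbounded. Both cases contradict the assumption that all trajectories tend to zero. Hence $\nu\le2$, and $(J)$ holds. \qed

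\section{Appendix}\label{se:app}
We prove here the three auxiliary lemmas of Section~\ref{se:nec}.

\begin{proof}[Proof of Lemma~\ref{le:avg}]
Put $\sigma_\varrho(a)=\sigma(\varrho a)$ and $g_0(t)=\cos(\omega_*t+\varphi)$. We write $\sigma_\varrho'$ for the right derivative. At a cost $O(1/L)$, we may assume that $I$ is a union of intervals $I_*$ of length $\pi/\omega_*$, each centred at a zero $t_*$ of $g_0$.

Let $\beta>0$ be small and assume that $\vp,\delta\le\beta^2$. For $\varrho$ large, we have $\sigma_\varrho(\beta)\ge1-\beta$ and, by $(s3)$,
$$
0\le\sigma_\varrho'(a)\le\frac2\beta\big(1-\sigma(\varrho\beta/2)\big)\le\beta\qquad\hbox{for }|a|>\beta.
$$
Consider $\phi=g_0+\theta g+a$ with $\theta\in[0,1]$ and $|a|\le\delta$. The set $\{t\in I_*:|\phi|\le\beta\}$ is an interval within distance $O(\beta)$ of $t_*$. On it $|\dot\phi|=\omega_*+O(\beta)$, and $\phi$ maps it onto $[-\beta,\beta]$. Changing variables there, we get, for every $C^1$ function $\chi$,
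\beq\label{eq:pulse}
\int_{I_*}\sigma_\varrho'(\phi)\chi\,dt=\frac2{\omega_*}\chi(t_*)+O(\beta\|\chi\|_{C^1}).
\eeq

We first remove $g_1$. By monotonicity,
$$
|\sigma(u)-\sigma_\varrho(g_0+g)|\le\int_{-\delta}^\delta\sigma_\varrho'(g_0+g+a)\,da.
$$
By \eqref{eq:pulse} with $\chi=1$, the right-hand side has mean $O(\delta)$ on $I$. Next we write
\beq\label{eq:split}
\sigma_\varrho(g_0+g)=\sigma_\varrho(g_0)+\int_0^1\sigma_\varrho'(g_0+\theta g)\,g\,d\theta.
\eeq
The modulus of the last term has mean $O(\vp)$. The function $e^{-i\omega_*t}\sigma_\varrho(g_0)$ has period $\pi/\omega_*$ and mean $S(\varrho)e^{i\varphi}$. This proves the first estimate.

Let $\omega\in\mathcal W'$. The integrals of $e^{-i\omega t}\sigma_\varrho(g_0)$ over successive intervals $I_*$ form a geometric progression of ratio $-e^{-i\pi\omega/\omega_*}$. This ratio is not one, because $|\omega|<\omega_*$. So the first term of \eqref{eq:split} contributes $O(1/L)$. By \eqref{eq:pulse} with $\chi=e^{-i\omega t}g$, the second contributes
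$$
\frac2{\omega_*L}\sum_{\omega'\in\mathcal W'}\hat g_{\omega'}\sum_{t_*}e^{i(\omega'-\omega)t_*}+O(\beta\vp).
$$
The inner sum equals $L\omega_*/\pi$ if $\omega'=\omega$. Otherwise it is bounded, because $0<|\omega'-\omega|<2\omega_*$. Taking $\beta$ small in terms of $\eta$ gives the second estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:hyp}]
For real $a$, write
$$
p(a)=\prod_{k=1}^\nu(k+ia)=e^{R(a)+i\phi(a)},\qquad \phi(a)=\sum_{k=1}^\nu\arctan\frac ak.
$$
The function $R$ is even. Both $R$ and $aR'(a)=\sum a^2/(k^2+a^2)$ increase on $\R_+$. The function $\phi$ is odd and increasing, and $\phi'$ decreases on $\R_+$. Since $(1+4i)(2+4i)(3+4i)=-90-20i$ and $\nu\ge3$, we have $\phi(4)>\pi$. So there exists $\gamma\in(-4,4)$ with $\phi(\gamma)=\psi$.

\emph{The equilibrium and its spectrum.} With $t=e^s$ and $z=t^\nu Z_0$, system \eqref{eq:lim} is the equation $z^{(\nu)}=\frac2\pi e^{i\psi}z/|z|$. Substitute
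$$
z=\frac2{\pi|p(\gamma)|}\,t^{\nu+i\gamma}\,y(s).
$$
The equation becomes
$$
P\Big(\frac d{ds}\Big)y=\frac y{|y|},\qquad P(\lambda)=\prod_{k=1}^\nu\Big(1+\frac\lambda{k+i\gamma}\Big).
$$
The constants of modulus one form a circle of equilibria, which $\Pi$ maps to an equilibrium $Z^\circ$ of $\mathcal V$.

The linearization at $y=1$ is $P(d/ds)y=(y-\bar y)/2$. Let $\bar P$ be the polynomial with conjugate coefficients. The characteristic polynomial of this real system of order $2\nu$ is proportional to
$$
\Big(P-\frac12\Big)\Big(\bar P-\frac12\Big)-\frac14=P\bar P-\frac{P+\bar P}2.
$$
It vanishes at zero, with derivative $\sum k/(k^2+\gamma^2)>0$. This simple root corresponds to the tangent of the circle, which is the kernel of $d\Pi$. The other roots are the eigenvalues of $d\mathcal V(Z^\circ)$. It remains to show that no real $\theta\ne0$ satisfies $1/P(i\theta)+1/\bar P(i\theta)=2$, that is,
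\beq\label{eq:char}
\frac{p(\gamma)}{p(\theta+\gamma)}+\frac{p(-\gamma)}{p(\theta-\gamma)}=2.
\eeq

\emph{Absence of imaginary roots.} Suppose that \eqref{eq:char} holds. Changing the sign of $\gamma$ or of $\theta$ preserves it, so we may assume that $\gamma\ge0$ and $\theta>0$. Let $\theta'=\theta-\gamma$. The two terms are $\rho_1e^{-i\phi_1}$ and $\rho_2e^{-i\phi_2}$, where
\begin{align*}
\log\rho_1&=R(\gamma)-R(\gamma+\theta),&\phi_1&=\phi(\gamma+\theta)-\phi(\gamma),\\
\log\rho_2&=R(\gamma)-R(\theta'),&\phi_2&=\phi(\gamma)-\phi(\gamma-\theta)=\phi(\gamma)+\phi(\theta').
\end{align*}
We have $\rho_1<1$, hence
\beq\label{eq:rho2}
\rho_2\ge2-\rho_1>1.
\eeq
So $|\theta'|<\gamma$, and the monotonicity of $\phi'$ gives $0<\phi_1<\phi_2<2\pi$. If $\phi_2\le\pi$, the left-hand side of \eqref{eq:char} has negative imaginary part. Hence $\phi_2>\pi$, and $\theta'>0$.

The number $2\pi-\phi_2\in(0,\pi)$ is the argument of $2-\rho_1e^{-i\phi_1}$. It is thus at most $\arcsin(\rho_1/2)\le\pi\rho_1/6$. Since $\phi(\gamma)\le\pi$, we deduce that
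\beq\label{eq:angles}
\phi(\theta')\ge\frac{5\pi}6,\qquad \phi(\gamma)-\phi(\theta')\le\frac{\pi\rho_1}6.
\eeq

For $a\in[\theta',\gamma]$ we claim that
$$
a\phi'(a)=\sum_{k=1}^\nu\frac{ka}{k^2+a^2}\ge\frac9{10}.
$$
If $a\le1$, the $k$-th term is at least $\frac12\arctan(a/k)$, so the sum is at least $5\pi/12$. If $1\le a\le4$, the first three terms are at least $4/17$, $2/5$ and $3/10$. This proves the claim.

With \eqref{eq:angles}, the claim gives $\log(\gamma/\theta')\le5\pi\rho_1/27<\rho_1\log2$. Since $aR'(a)$ increases and $\gamma+\theta>2\gamma$,
$$
\log\rho_2\le\gamma R'(\gamma)\log\frac\gamma{\theta'}<\rho_1\gamma R'(\gamma)\log2\le\rho_1\big(R(2\gamma)-R(\gamma)\big)\le\rho_1\log\frac1{\rho_1}.
$$
By Bernoulli's inequality, $(1/\rho_1)^{\rho_1}\le2-\rho_1$. Hence $\rho_2<2-\rho_1$, which contradicts \eqref{eq:rho2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:shoot}]
Constants in this proof depend only on $\mathcal A$. Under the conditions of \eqref{eq:shoot}, Gronwall's lemma gives
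\beq\label{eq:mild}
|X(s)-e^{(s-l)\mathcal A}X(l)|\le C_1\eta_0.
\eeq
Let $\mathcal E=e^{\mathcal A}$, and let $P_-,P_+$ be the stable and unstable spectral projections. Let $g_l(X_0)$ be the nearest point to $X(l+1)-\mathcal EX(l)$ in the closed ball of radius $C_1\eta_0$. The map
$$
X_0\mapsto-\sum_{j\ge0}\mathcal E^{-j-1}P_+g_j(X_0)
$$
is continuous and has values of size $O(\eta_0)$. For $\eta_0$ small, Brouwer's theorem gives a fixed point $X_0$ in the unit ball.

For this point, define $\hat X_0=X_0$ and $\hat X_{l+1}=\mathcal E\hat X_l+g_l$. Then
$$
\hat X_l=\sum_{j<l}\mathcal E^{l-1-j}P_-g_j-\sum_{j\ge l}\mathcal E^{l-1-j}P_+g_j=O(\eta_0),
$$
uniformly in $l$. We show by induction that $|X|\le1$ on $[0,l]$ and $X(l)=\hat X_l$. This is clear for $l=0$.

If it holds for $l$, then \eqref{eq:mild} gives $|X|\le C\eta_0<1$ on $[l,l+1]$ for as long as $|X|\le1$. By continuity, this holds on the whole interval. By \eqref{eq:mild} again, $g_l=X(l+1)-\mathcal EX(l)$, so $X(l+1)=\hat X_{l+1}$.
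\end{proof}

\end{document}
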